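# On the Capacity of the Dirty Paper Channel with Fast Fading and Arbitrarily Many Coded Interferers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interference known at a transmitter usually consists of the codewords of several other users, received through gains that the transmitter cannot track. We study the real-valued dirty paper channel with $d$ interferers whose length-$n$ codewords have an arbitrary joint distribution. The interfering links undergo i.i.d. fast fading known only at the receiver.

For Gaussian fading of any mean, we show that one causal, symbol-by-symbol precoder attains capacity to within an absolute constant. The constant does not depend on the number of interferers, their codebooks, their block length or the powers. The result extends to fading laws satisfying a density condition, with a gap that depends only on the constant in that condition.

To the same accuracy, capacity is the interference-free rate minus an entropic transport cost. This yields a necessary and sufficient condition for interference decoding to be approximately optimal. For independent interferers using good codes we also obtain a closed form, with a gap linear in $d$, provided that $d=1$ or no interferer is received above the signal power.

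## Introduction

A transmitter that knows the interference can precode against it, or it can let the receiver decode it. With perfect channel knowledge, precoding removes the interference at no cost [1], [2]. Under unknown fading the choice is much less clear. It then depends on the constellations and codebooks of the interferers, and on how their signals overlap at the receiver. One might therefore expect each configuration to require its own scheme. We show that, up to a constant number of bits, a single scheme serves all of them.

**Literature Review:** Rini and Shamai [3] consider one interferer with i.i.d. discrete symbols. They give a separation condition under which state decoding is within a constant of capacity. In [4], [5] they treat a Gaussian state, obtain constant gaps for special fading laws, and leave open the case of Gaussian, Rayleigh or uniform fading known at the receiver. The converse in [3] builds on the aligned image sets of Davoodi and Jafar [6], whose bound carries a term of order $\log\log P$. Interference drawn from a codebook is studied in [7], [8] for randomly generated codebooks. We know of no earlier constant-gap characterization for arbitrary codebooks or for an unbounded number of fading interferers.

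**Contributions:** For fading that is known at the receiver and regular in the sense of Def. 1, we prove three results.

- A causal precoder that does not depend on the interference statistics is within a constant of the non-causal capacity (Th. 1).
- Capacity is given, to within a constant, by a convex program (Th. 2). This determines the loss of state decoding (Cor. 1).
- For good codes, in the regimes named in the abstract, capacity has a closed form (Th. 3). It shows that decoding can lose an unbounded rate even when the interference is received as strongly as at its own destination.

**Organization:** Sec. I defines the model and Sec. II collects the earlier ideas that we use. Sec. III presents the precoder, Sec. IV the capacity formula and Sec. V the closed form. Sec. VI concludes. The main proofs are given in full in the appendices.

## I. Channel Model

The "Writing on Fast Fading Dirt" channel with Receiver Channel Side Information (WFFD-RCSI) and $d$ interferers has output

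$$Y_i=X_i+\langle \mu+A_i,S_i\rangle+Z_i,\qquad i=1,\dots,N. \tag{1}$$

Here $\mu\in\mathbb R^d$ is a known mean gain. The fading vectors $A_i\in\mathbb R^d$ are i.i.d. with zero mean and identity covariance, and the $Z_i$ are i.i.d. $\mathcal N(0,1)$. The strengths of the interferers are absorbed in the state $S_i\in\mathbb R^d$.

The state sequence consists of i.i.d. blocks of length $n$, and $N$ is a multiple of $n$. One block has an **arbitrary** distribution on a finite subset of $(\mathbb R^d)^n$. The interferers may thus use any codebooks and may be correlated. The RCSI model of [3] is the case $n=d=1$.

The message $M$, the state, the fading and the noise are independent. The transmitter knows $(M,S^N)$ and obeys $\sum_i\mathbb E X_i^2\le NP$. The receiver observes $(Y^N,A^N)$. Capacity is denoted by $\mathcal C$. We assume $P\ge1$, since otherwise $\mathcal C$ is below half a bit.

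**Definition 1. Regular fading.** The fading is *$\beta$-regular* if there is a measure $\Gamma\ge P_A$ with the following property. For each unit vector $e$, the image of $\Gamma$ under $a\mapsto\langle a,e\rangle$ has a $C^1$ density $f$ with
$$f(y)+|f'(y)|\le \frac{\beta}{1+y^2}.$$

Gaussian fading is $2$-regular for every $d$. For $d=1$, any density bounded by $b/(1+y^2)$ is $2b$-regular, by taking $\Gamma$ proportional to the Cauchy law. This includes Rayleigh, Rice, uniform and log-normal fading.

**Notation.** Logarithms are natural. The constant $c_0$, which may change from line to line, and the constants in $O(\cdot)$ and $\lesssim$ depend **only on $\beta$**. Variables without a time index denote one block.

Set $L=2\sqrt P$ and $\mathbb T=\mathbb R/L\mathbb Z$. Densities and differential entropies on $\mathbb T$ refer to the uniform probability measure $dv$. The wrapped Cauchy density is

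$$\kappa_t(x)=\sum_{j\in\mathbb Z}\frac{Lt}{\pi\,(t^2+(x+jL)^2)},\qquad \kappa_t*\kappa_{t'}=\kappa_{t+t'} .$$

We also use a coarse observation of the interference,

$$W_i=\langle\mu+A_i,S_i\rangle+D_i, \tag{2}$$

where the $D_i$ are i.i.d. uniform on $[-L/2,L/2]$ and independent of everything else.

## II. Related Results

• **State decoding:** If the receiver decodes the state together with the message [9], [3], the rate is

$$R^{\rm SD}=\frac1n\sup_{P_{X|S}}\big[I(X,S;Y|A)-H(S)\big], \tag{3}$$

where the supremum is subject to the power constraint.

• **Modulo precoding:** Without fading, subtracting the interference modulo $L$ is within a constant of capacity for every interference [10]. We use this for the known part $\langle\mu,S_i\rangle$.

• **Kakeya sets:** A precoder $F$ assigns to each scalar state $s$ the line $a\mapsto F(s)+as$. Making these lines overlap is the planar Kakeya problem. Babichenko, Peres, Peretz, Sousi and Winkler [11] showed that a Cauchy process $F$ produces optimally small Kakeya sets, and our precoder is built on their idea. Our outer bound is related to the $L^2$ arguments of Córdoba [12] and Kaufman [13]. Our inner bound adapts the second-moment method for hitting probabilities [14] and Cairoli's maximal inequality [15].

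• **Matrix scaling:** We need the following standard form of Sinkhorn's theorem [16].

**Lemma 1. Symmetric scaling.** *Let $q$ be a positive pmf on a finite set and let $K$ be a symmetric matrix with positive entries. There is a unique $\nu>0$ such that $q(s)=\nu(s)u(s)$, where $u=K\nu$. The pmf $\pi(s,s')=\nu(s)K(s,s')\nu(s')$ has both marginals equal to $q$, and it is the unique minimizer in*

$$\min_{S\sim q,\;S'\sim q}\big\{I(S;S')-\mathbb E\log K(S,S')\big\}=-2\,\mathbb E\log u(S). \tag{4}$$

*Proof.* The function $\frac12\langle\nu,K\nu\rangle-\sum_s q(s)\log\nu(s)$ attains its minimum on $\nu>0$, and stationarity gives $q=\nu u$. For any coupling,
$$D(P_{SS'}\|\pi)=I(S;S')-\mathbb E\log K+2\mathbb E\log u(S).$$
This proves (4) and the uniqueness of $\pi$. The diagonal of $\pi$ determines $\nu$. ∎

## III. A Universal Precoder

A *Cauchy process on $\mathbb T$* is a process $\xi(t)$, $t\in\mathbb R$, with independent increments, where $\xi(t)-\xi(t')$ has density $\kappa_{|t-t'|}$. The value $\xi(0)$ is uniform and independent of the increments. The same then holds for every $\xi(t)$.

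For each time $i$, independently draw a seed $\Xi_i$. It consists of two such processes $\xi_{i1},\xi_{i2}$ and two vectors $B_{i1},B_{i2}\sim\mathcal N(0,I_d)$, all independent. Define

$$F_i^*(s)=\xi_{i1}(\langle B_{i1},s\rangle)+\xi_{i2}(\langle B_{i2},s\rangle).$$

To send the code symbol $U_i\in\mathbb T$, the transmitter uses

$$X_i=\big[U_i+F_i^*(S_i)-\langle\mu,S_i\rangle\big]\bmod L\;\in[-\sqrt P,\sqrt P). \tag{5}$$

This map uses only the current state. It depends on neither the state distribution nor the law of $A_i$. The decoder does use the state distribution.

**Theorem 1. Approximate capacity for arbitrary interferers.** *Consider the channel (1) with $\beta$-regular fading and $P\ge1$. Let $R^{\rm IN}=\frac1nI(U;Y|A,\Xi)$ for the precoder (5) with i.i.d. uniform $U_i$. There is a constant $g_\beta$, depending only on $\beta$, such that*

$$R^{\rm IN}\le\mathcal C\le R^{\rm IN}+g_\beta$$

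*for all $n$, $d$, $P$, $\mu$ and all state distributions. For Gaussian fading the gap is an absolute constant.*

*Proof.* See App. C. ∎

In particular, knowing the future of the interference is worth at most $g_\beta$.

The proof compares (5) with an arbitrary encoder, one channel use at a time. Let $F_i$ be $\mathbb T$-valued random variables and let $\Omega$ be a side variable. Assume that these, jointly with the states, are independent of the $(A_i,Z_i,D_i)$. Define

$$V_i=\big[F_i+\langle A_i,S_i\rangle+Z_i\big]\bmod L,\qquad J(F|\Omega)=-h(V|W,A,\Omega). \tag{6}$$

The quantity $J$ is finite and non-negative. It measures the room that the precoded interference leaves on the circle.

Now consider one channel use, with state pmf $q$. For states $s,s'$ put

$$\sigma=\|s-s'\|,\qquad \bar\sigma=1+\min\{\sigma,L\},\qquad m=\langle\mu,s-s'\rangle,$$

$$\Lambda(s,s')=\Big(1+\frac{\sigma^2+m^2}{L^2}\Big)^{-1},\qquad K(s,s')=\frac{\Lambda(s,s')}{\bar\sigma}. \tag{7}$$

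Let $\nu,u$ be given by Lem. 1 for this kernel, and let $\lambda=u^2$. Let $b(w|a)$ be the density of $W$ given $A=a$. Define

$$J^\circ=\mathbb E\log^+\frac{\lambda(S)}{b(W|A)} .$$

**Lemma 2. One channel use.** *Assume $\beta$-regular fading. For every finite-valued $S\in\mathbb R^d$ and every $F$ jointly distributed with $S$,*

$$J(F)\le J^\circ+O(1),\qquad J^\circ\le J(F^*(S)|\Xi)+O(1).$$

*Proof.* See App. B. ∎

Informally, $\lambda(s)$ is the density that a precoder can build up by aligning $s$ with other states. The density $b$ is the background present without any alignment. Alignment helps only where it exceeds this background. The lemma holds for every state law, so it survives conditioning on all other channel uses. This is what allows arbitrary codebooks.

## IV. Approximate Capacity and State Decoding

Define the cost
$$\ell(\Delta,a)=\log\frac{L}{\kappa_{1+\|\Delta\|}(\langle a,\Delta\rangle)}$$
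and let

$$\mathsf T=\min\Big\{I(S;S'|W,A)+\sum_{i=1}^n\mathbb E\,\ell(S_i-S_i',A_i)\Big\}. \tag{8}$$

The minimum is over all $S'$ that have the same conditional law as $S$ given $(W,A)$. For each value of $(W,A)$, this is a finite convex program of the form (4). The Gel'fand–Pinsker expression, by contrast, is a non-convex problem over an auxiliary variable and an input map.

**Theorem 2. Capacity as a transport cost.** *Under the assumptions of Th. 1,*

$$\mathcal C=\frac12\log P-\frac{\mathsf T}{n}+O(1).$$

*Replacing $\ell(\Delta,a)$ by $\log(1+\min\{\|\Delta\|,L\})$ changes $\mathsf T/n$ by at most $\log(\pi(1+d))$. If $n=1$, then also $\mathcal C=J^\circ+O(1)$.*

*Proof.* See App. D. ∎

State decoding corresponds to the choice $S'=S$ in (8), which gives the following criterion.

**Corollary 1. The loss of state decoding.** *Under the same assumptions, and with $S'$ as in (8),*

$$\mathcal C-R^{\rm SD}=\frac1n\max\Big\{H(S|S',W,A)-\sum_{i=1}^n\mathbb E\,\ell(S_i-S'_i,A_i)\Big\}+O(1).$$

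*Hence, on any family of $\beta$-regular channels, (3) is within a constant of capacity if and only if the right-hand side is bounded.*

*Proof.* See App. D. ∎

## V. Interferers with Good Codes

Write $S^{(k)}=(S_{1k},\dots,S_{nk})$ for the codeword of interferer $k$, and suppose that $\mathbb E\|S^{(k)}\|^2\le nc_k^2$. We call it *$\delta$-good for SNR $\gamma_k\ge1$* if, with $\tilde Z\sim\mathcal N(0,I_n)$ independent of it,

$$H(S^{(k)})\ge n\Big(\frac12\log\gamma_k-\delta\Big),\qquad H\Big(S^{(k)}\,\Big|\,\frac{\sqrt{\gamma_k}}{c_k}S^{(k)}+\tilde Z\Big)\le n\delta. \tag{9}$$

By Fano's inequality, every capacity-achieving sequence of codes for the AWGN channel at SNR $\gamma_k$ satisfies (9) with $\delta\to0$. Uncoded $m$-PAM satisfies it with $\gamma_k=m^2$ and an absolute constant $\delta$.

Let $\rho_k=\min\{c_k,\sqrt{P/(1+\mu_k^2)}\}$. For $\mathcal D\subseteq\{1,\dots,d\}$, let $\rho'\ge\rho''$ be the two largest $\rho_k$ with $k\notin\mathcal D$, where missing values are taken to be zero.

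**Theorem 3. Closed form for good codes.** *Let the fading be $\beta$-regular and $P\ge1$. Let the interferers be independent and satisfy (9). Assume that either $d=1$, or $c_k^2(1+\mu_k^2)\le P$ for all $k$. Then*

$$\mathcal C=\frac12\log P-\min_{\mathcal D}\Bigg\{\sum_{k\in\mathcal D}\log\Big(1+\frac{\rho_k\sqrt{\gamma_k}}{c_k}\Big)+\log\frac{\rho'}{\log\big(1+\frac{\rho'}{1+\rho''}\big)}\Bigg\}+O\big(d(1+\delta)\big).$$

*The last term in the braces is read as zero when $\rho'=0$.*

*Proof.* See App. E. ∎

The sum is the price of decoding the interferers in $\mathcal D$. The last term is the price of precoding against the others, and only the two strongest of them matter.

As an example, take $d=1$, $\mu=0$, $1\le c^2\le P$ and bounded $\delta$. Then $R^{\rm SD}=\frac12\log(P/\gamma)+O(1)$ by (20) and (23) below, so

$$\mathcal C-R^{\rm SD}=\log^+\frac{\sqrt\gamma\,\log(1+c)}{c}+O(1).$$

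At the usual strong-interference threshold $c^2=\gamma$, state decoding therefore loses $\log\log(1+\gamma)+O(1)$, for every good code. The loss is bounded exactly when $c^2$ is at least of order $\gamma\log^2(1+\gamma)$.

## VI. Conclusions

We have characterized, to within a constant, the capacity of the real-valued WFFD-RCSI channel with regular fading and any collection of block-coded interferers. One causal scalar precoder suffices in all cases. We have not evaluated the constant, and the value given by our estimates is large. Discrete fading, slow fading and fading unknown at the receiver are not covered.

## References

[1] S. I. Gel'fand and M. S. Pinsker, "Coding for channel with random parameters," *Probl. Control Inf. Theory*, 1980.

[2] M. Costa, "Writing on dirty paper," *IEEE Trans. Inf. Theory*, 1983.

[3] S. Rini and S. Shamai, "On the capacity of the dirty paper channel with fast fading and discrete channel states," *ISIT*, 2016, arXiv:1602.02205.

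[4] S. Rini and S. Shamai, "On the dirty paper channel with fast fading dirt," arXiv:1501.04263.

[5] S. Rini and S. Shamai, "On capacity of the writing onto fast fading dirt channel," arXiv:1606.06039.

[6] A. G. Davoodi and S. A. Jafar, "Aligned image sets under channel uncertainty," arXiv:1403.1541.

[7] I. Marić, N. Liu and A. Goldsmith, "Encoding against an interferer's codebook," *Allerton*, 2008.

[8] O. Simeone, E. Erkip and S. Shamai, "On exploiting the interference structure for reliable communications," *CISS*, 2010.

[9] Y.-H. Kim, A. Sutivong and T. M. Cover, "State amplification," *IEEE Trans. Inf. Theory*, 2008.

[10] U. Erez, S. Shamai and R. Zamir, "Capacity and lattice strategies for canceling known interference," *IEEE Trans. Inf. Theory*, 2005.

[11] Y. Babichenko, Y. Peres, R. Peretz, P. Sousi and P. Winkler, "Hunter, Cauchy rabbit, and optimal Kakeya sets," arXiv:1207.6389.

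[12] A. Córdoba, "The Kakeya maximal function and the spherical summation multipliers," *Amer. J. Math.*, 1977.

[13] R. Kaufman, "On Hausdorff dimension of projections," *Mathematika*, 1968.

[14] I. Benjamini, R. Pemantle and Y. Peres, "Martin capacity for Markov chains," *Ann. Probab.*, 1995.

[15] D. Khoshnevisan, *Multiparameter Processes*, Springer, 2002.

[16] R. Sinkhorn, "A relationship between arbitrary positive matrices and doubly stochastic matrices," *Ann. Math. Statist.*, 1964.

[17] A. Grigor'yan and I. Verbitsky, "Pointwise estimates of solutions to nonlinear equations for nonlocal operators," *Ann. Sc. Norm. Super. Pisa*, 2020.

## Appendix A. A Test Function for the Precoder

• **Elementary bounds.** The inequality $(x+z)^2\le(x^2+t^2)(1+z^2/t^2)$, applied to each term of $\kappa$, gives

$$\kappa_t(x)\le\frac{t^2+t'^2+z^2}{tt'}\,\kappa_{t'}(x+z). \tag{10}$$

Since $\kappa_t$ is the Poisson kernel of the circle, $\tanh(\pi t/L)\le\kappa_t\le\coth(\pi t/L)\le1+L/(\pi t)$. Using also the term $j=0$ when $\sigma\le L$, we obtain for every real $\alpha$

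$$\frac{L}{\pi(1+\alpha^2)\bar\sigma}\le\kappa_{1+\sigma}(\alpha\sigma)\le\frac{2L}{\bar\sigma}. \tag{11}$$

Let $\varphi$ be the density of $Z_i\bmod L$ and let $\varphi_2=\varphi*\varphi$. A termwise comparison gives $\varphi_2\lesssim\kappa_2\lesssim L$.

Finally, let $x=\sum_jx_j$ with $x_j\ge0$, and let $\zeta_j\ge1$. By Jensen's inequality,

$$y\ge\sum_j\frac{x_j}{\zeta_j}\quad\Longrightarrow\quad\log^+\frac xy\le\sum_j\frac{x_j}{x}\log\zeta_j. \tag{12}$$

• **The test function.** Fix a fading block $a$. For state blocks $s,s'$, write $\Delta_i=s_i-s_i'$ and $\sigma_i=\|\Delta_i\|$, and put

$$x_i(s)=F_i^*(s_i)+\langle a_i,s_i\rangle\in\mathbb T,\qquad \mathsf K_a(s,s')=\prod_{i=1}^n\kappa_{1+\sigma_i}(\langle a_i,\Delta_i\rangle).$$

**Lemma 3.** *Let $\psi(s)$ be Euclidean vectors with non-negative inner products, indexed by a finite set of state blocks. There is a function $G\ge0$ on $\mathbb T^n$, depending on $\Xi$, such that*

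$$\mathbb E\int G\,dv\le c_0^n\sum_{s,s'}\langle\psi(s),\psi(s')\rangle\,\mathsf K_a(s,s'), \tag{13}$$

$$\|\psi(s)\|\sqrt{G(x(s)+Z)}\ge\sum_{s'}\langle\psi(s),\psi(s')\rangle\frac{\mathsf K_a(s,s')}{\zeta(s,s')}\quad\text{for all }s. \tag{14}$$

*Here $\zeta(s,s')\ge1$ is a function of $(B,Z)$ only, and $\mathbb E\zeta(s,s')\le c_0^n$.*

*Proof.* Let
$$r_i=|\langle B_{i1},\Delta_i\rangle|+|\langle B_{i2},\Delta_i\rangle|,\qquad \zeta_i=\frac{1+r_i}{1+\sigma_i}+\frac{1+\sigma_i}{1+r_i}.$$
We can write $r_i=\sigma_iR$, where $R$ is the sum of the absolute values of two independent standard Gaussians. Hence $\mathbb E\zeta_i\le\mathbb E(R+1/R)<\infty$. This is the reason for using two processes. The $\zeta_i$ are independent.

Given $B$, the difference $F_i^*(s_i)-F_i^*(s_i')$ is wrapped Cauchy with scale $r_i$. By (10), $\kappa_{2+r_i}\le2\zeta_i\kappa_{1+\sigma_i}$. Therefore

$$\mathbb E\prod_i\kappa_2\big(x_i(s)-x_i(s')\big)=\mathbb E\prod_i\kappa_{2+r_i}(\langle a_i,\Delta_i\rangle)\le c_0^n\,\mathsf K_a(s,s'). \tag{15}$$

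Put $\Phi(v)=\sum_{s'}\psi(s')\prod_i\kappa_1(v_i-x_i(s'))$. By (15), $\mathbb E\int\|\Phi\|^2dv$ is bounded by the right side of (13).

Now condition on $B$. Let $\mathsf P_{ij,t}$ be the sum of two conditional expectations acting on the process $\xi_{ij}$. The first keeps the path up to time $t$ and integrates out the later increments. The second keeps the path from time $t$ onward and integrates out the earlier increments. Both are explicit integrals, defined for every $v$. Set

$$\mathsf P_s=\prod_{i,j}\mathsf P_{ij,\langle B_{ij},s_i\rangle},\qquad G(v)=\max_s\|\mathsf P_s\Phi(v)\|^2 .$$

By Doob's inequality, the operator $\mathsf M_{ij}f=\max_t\mathsf P_{ij,t}|f|$ has $L^2$ norm at most $4$. The maximum is over the finitely many times that occur. By positivity, $\sqrt G\le\mathsf M_{11}\cdots\mathsf M_{n2}\|\Phi\|$. Thus $\mathbb EG(v)\le16^{2n}\,\mathbb E\|\Phi(v)\|^2$, which proves (13).

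For (14), use $\|\psi(s)\|\sqrt G\ge\langle\psi(s),\mathsf P_s\Phi\rangle$ and expand the right side. All terms are non-negative. For each $s'$ and each $(i,j)$, keep only the conditional expectation that integrates over the side containing $\langle B_{ij},s_i'\rangle$. This leaves

$$\sum_{s'}\langle\psi(s),\psi(s')\rangle\prod_i\kappa_{1+r_i}\big(v_i-F_i^*(s_i)-\langle a_i,s_i'\rangle\big).$$

At $v=x(s)+Z$, the $i$-th argument equals $\langle a_i,\Delta_i\rangle+Z_i$. Then (10) gives (14) with $\zeta=\prod_i(\zeta_i+Z_i^2)$. ∎

## Appendix B. Proof of Lem. 2

For a pair $s,s'$, write $\langle A,s-s'\rangle=\alpha\sigma$. Here $\alpha$ is the projection of $A$ on a unit vector, chosen arbitrarily if $\sigma=0$. Thus $\mathbb E\alpha^2=1$.

• **Outer bound: an $L^2$ estimate.** Let $\chi$ be the density of $D$. For a set $\mathcal B$ of states, define

$$p_{\mathcal B}(v,w|a)=\mathbb E\big[1_{\{S\in\mathcal B\}}\,\varphi(v-F-\langle a,S\rangle)\,\chi(w-\langle\mu+a,S\rangle)\big],\qquad b_{\mathcal B}=\int p_{\mathcal B}\,dv\le b .$$

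Write $p$ for $p_{\mathcal B}$ when $\mathcal B$ contains all states, so that $J(F)=\mathbb E\log(p/b)$. Norms and measures of sets below refer to $dv\,dw\,P_A(da)$. We claim that

$$\|p_{\mathcal B}-b_{\mathcal B}\|_2^2\lesssim\sum_{s\in\mathcal B}q(s)\lambda(s). \tag{16}$$

The integrand on the left is non-negative, so we may replace $P_A$ by $\Gamma$. Expand the square using two independent copies of $(S,F)$. A pair with states $s,s'\in\mathcal B$ and precoder difference $x$ contributes

$$\mathcal I=\int f(y)\,\big[\varphi_2(x+\sigma y)-1\big]\,\tau(m+\sigma y)\,dy,\qquad\tau(z)=\frac1L\Big(1-\frac{|z|}L\Big)^+ ,$$

with $f$ as in Def. 1. We show that $\mathcal I\lesssim K(s,s')$, uniformly in $x$.

Suppose first that $\sigma\le1$. Since $\varphi_2\tau\lesssim1$, we have $\mathcal I\lesssim\int f(y)1_{\{|m+\sigma y|\le L\}}dy$. This integral is at most $\pi\beta$ in general, and at most $8\beta L/m^2$ when $|m|>2L$. Hence $\mathcal I\lesssim(1+m^2/L^2)^{-1}\lesssim K$.

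Suppose next that $\sigma>1$, and substitute $z=m+\sigma y$. Since $\sum_j\tau(z+jL)=1/L$, both $\tau(z)$ and $\varphi_2(x-m+z)\tau(z)$ are probability densities on $[-L,L]$. So $\sigma\mathcal I$ is a difference of two averages of $f((z-m)/\sigma)$ over this interval. The bounds on $f$ and $f'$ give

$$\mathcal I\le\frac{\beta\min\{1,2L/\sigma\}}{\sigma(1+y_0^2)},\qquad y_0=\frac{(|m|-L)^+}{\sigma}.$$

For $\sigma\le L$ this is $\lesssim\sigma^{-1}(1+m^2/L^2)^{-1}$. For $\sigma>L$ it is $\lesssim L/(\sigma^2+m^2)$. In both cases it is $\lesssim K$.

It follows that the left side of (16) is at most a constant times
$$\sum_{s,s'\in\mathcal B}q(s)q(s')K(s,s')=\sum_{s,s'\in\mathcal B}\pi(s,s')u(s)u(s').$$
Now $u(s)u(s')\le\frac12(\lambda(s)+\lambda(s'))$, and $\pi$ has marginals $q$. This proves (16).

• **Outer bound: a tail estimate.** Fix $t\ge1$. For $l\in\mathbb Z$, let

$$\mathcal E_l=\{2^l\le p<2^{l+1},\ b\le2^{l+1}/t\},\qquad\mathcal B_l=\{s:\lambda(s)\le2^{l+1}/t\}.$$

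Since $p$ integrates to one, $\sum_l2^l|\mathcal E_l|\le1$. Using the Cauchy–Schwarz inequality twice, together with (16),

$$\begin{aligned}
\Pr\big[p>t\max\{\lambda(S),b\}\big]&\le\sum_l\int_{\mathcal E_l}p_{\mathcal B_l}\\
&\le\sum_l\int_{\mathcal E_l}b+\sum_l|\mathcal E_l|^{1/2}\|p_{\mathcal B_l}-b_{\mathcal B_l}\|_2\\
&\lesssim\frac1t+\Big(\sum_sq(s)\lambda(s)\sum_{l:\,2^{l+1}\ge t\lambda(s)}2^{-l}\Big)^{1/2}\lesssim t^{-1/2}.
\end{aligned}$$

Integrating against $dt/t$ gives $\mathbb E\log^+\big(p/\max\{\lambda(S),b\}\big)=O(1)$. Hence $J(F)\le J^\circ+O(1)$.

• **Inner bound: reduction to a test function.** We will construct $G(v,w,a,\Xi)\ge0$ such that

$$\mathbb E\iint G\,dv\,dw\lesssim1,\qquad\mathbb E\log^+\frac{\lambda(S)}{G(V,W,A,\Xi)}\lesssim1, \tag{17}$$

where $V$ is formed with $F=F^*(S)$.

To see that this suffices, let $p^*$ be the density of $(V,W)$ given $(A,\Xi)$. Then $\mathbb E[G/p^*]\lesssim1$ and $\mathbb E[b/p^*]\le1$. Therefore

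$$J^\circ\le\mathbb E\log^+\frac{\lambda}{G}+\mathbb E\log^+\frac G{p^*}+\mathbb E\log^+\frac b{p^*}+\mathbb E\log\frac{p^*}b\le J(F^*(S)|\Xi)+O(1).$$

To construct $G$, split $u(s)=\sum_{s'}K(s,s')\nu(s')$ as $u_1(s)+u_2(s)$, according to whether $\sigma\le L$ or $\sigma>L$. Let $g(x)=L^{-1}(1+x^2/L^2)^{-1}$, so that $\int g=\pi$ and $g*g\le2\pi g$. When $S=s$,

$$g(W-\langle\mu+A,s'\rangle)=g(D+m+\alpha\sigma)\ge\frac{\Lambda(s,s')}{3L(1+\alpha^2)}. \tag{18}$$

• **Inner bound: near pairs.** The kernel $\Lambda_0=(1+\sigma^2/L^2)^{-1}$ is a mixture of Gaussian kernels, so it is positive semidefinite in every dimension. Choose unit vectors $\Psi(s)$ with Gram matrix $\Lambda_0$. For each $(w,a)$, let $G_1$ be the function of Lem. 3 for

$$\psi(s)=\nu(s)\,g(w-\langle\mu+a,s\rangle)\,\Psi(s).$$

By (13) and (11),
$$\mathbb E\iint G_1\,dv\,dw\lesssim\sum_{s,s'}\nu(s)\nu(s')\,\frac{\Lambda_0\,\mathbb E[Lg(m+\alpha\sigma)]}{\bar\sigma}.$$
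Moreover,
$$Lg(m+\alpha\sigma)\le\min\Big\{1,\ \frac{2(1+\alpha^2\sigma^2/L^2)}{1+m^2/L^2}\Big\}.$$
Hence $\Lambda_0\,\mathbb E[Lg]\le\min\{\Lambda_0,\,2/(1+m^2/L^2)\}\le4\Lambda$. It follows that $\mathbb E\iint G_1\lesssim\langle\nu,K\nu\rangle=1$.

For near pairs, $\Lambda_0\ge1/2$. When $S=s$, the bounds (14), (11) and (18) therefore give

$$\sqrt{G_1}\ge\sum_{s':\,\sigma\le L}\frac{K(s,s')\nu(s')}{6\pi\,\zeta(s,s')\,(1+\alpha^2)^2}.$$

Since $(A,B,Z)$ is independent of $S$, (12) yields $\mathbb E\log^+(u_1(S)^2/G_1)\lesssim1$.

• **Inner bound: far pairs.** Let $K_2=\Lambda/(1+L)$. Then $K_2\le K$ and $u_2\le K_2\nu$. We use an iteration inequality of a type known in potential theory [17].

The quantity $\sqrt{\sigma^2+m^2}$ is a metric. So $K_2(s,s'')\le K_2(s,s')$ implies $K_2(s',s'')\ge\frac14K_2(s,s'')$. Using $q\ge\nu\cdot K_2\nu$ and keeping only such pairs $(s',s'')$,

$$(K_2q)(s)\ge\sum_{s',s''}K_2(s,s')\nu(s')K_2(s',s'')\nu(s'')\ge\frac18\,(K_2\nu)(s)^2\ge\frac18\,u_2(s)^2 .$$

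Let $G_2=\sum_{s'}q(s')g(w-\langle\mu+a,s'\rangle)$, whose integral is $\pi$. By (18) and (12), $\mathbb E\log^+\big((K_2q)(S)/G_2\big)\lesssim1$.

Since $\lambda\le4\max\{u_1^2,u_2^2\}$, the function $G=G_1+G_2$ satisfies (17). ∎

## Appendix C. Proof of Th. 1

Let $J^*$ be the value of $J(F|\Xi)$ for one block with $F_i=F_i^*(S_i)$. We prove

$$\frac{J^*}n-O(1)\le R^{\rm IN}\le\mathcal C\le\frac{J^*}n+O(1). \tag{19}$$

For every admissible input, the variables $Y_i-W_i=X_i+Z_i-D_i$ have average second moment at most $P+1+L^2/12\le L^2$.

• **Inner bound.** Fix a value of the seeds and reuse it in every block. Then (5) meets the power constraint and creates a memoryless channel from $U$ to $(Y,A)$. Some value of the seeds gives at least the average mutual information, so $R^{\rm IN}$ is achievable.

Revealing $W$ to the receiver adds little information:
$$I(U;W|Y,A,\Xi)\le\sum_i\big[h(W_i-Y_i)-h(D_i)\big]=O(n).$$
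Also $Y\bmod L=U+V$, with $U$ uniform and independent of $(V,W,A,\Xi)$. Hence
$$nR^{\rm IN}\ge I(U;U+V|W,A,\Xi)-O(n)=J^*-O(n).$$

• **Reduction of an arbitrary code to the circle.** Take any code of length $N$, and let $F_i=[X_i+\langle\mu,S_i\rangle]\bmod L$. Then $V_i=Y_i\bmod L$.

The output $Y_i$ is determined by $V_i$, $W_i$ and the integer $\lfloor(Y_i-W_i)/L\rfloor$. These integers have bounded average second moment, so their total entropy is $O(N)$. The message is independent of $(W^N,A^N)$, and entropies on the circle are non-positive. Hence

$$I(M;Y^N|A^N)\le I(M;V^N|W^N,A^N)+O(N)\le J(F^N|M)+O(N).$$

• **Replacement.** We use a Lindeberg-type replacement. Draw seeds $\Xi^N$ independently of everything else. Let $J_i$ be the value of $J(\,\cdot\,|M,\Xi^N)$ for the sequence
$$\big(F_1^*(S_1),\dots,F_i^*(S_i),F_{i+1},\dots,F_N\big).$$
Then $J_0=J(F^N|M)$ and $J_N=(N/n)J^*$.

The sequences defining $J_{i-1}$ and $J_i$ produce the same $V_j$ for $j\ne i$. Denote their outputs at time $i$ by $V_i$ and $V_i^*$. Let $\Omega$ consist of $M$ and all $(V_j,W_j,A_j,\Xi_j)$ with $j\neq i$.

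The tuple $(A_i,Z_i,D_i,\Xi_i)$ is independent of $(\Omega,S_i,F_i)$. By the chain rule,

$$J_{i-1}-J_i=-h(V_i|W_i,A_i,\Omega)+h(V_i^*|W_i,A_i,\Xi_i,\Omega).$$

Apply Lem. 2 to the conditional law of $(S_i,F_i)$ given each value of $\Omega$. This gives $J_{i-1}-J_i\le O(1)$. Summing over $i$ and applying Fano's inequality completes (19). ∎

## Appendix D. Proof of Th. 2 and Cor. 1

• **Evaluation of $J^*$.** Condition on $(W,A)=(w,a)$, and let $q$ be the conditional pmf of the state block. The seeds and the noise remain independent of the state. Take $\nu,u$ from Lem. 1 for the kernel $\mathsf K_a$. Put

$$p(v)=\sum_sq(s)\prod_i\varphi(v_i-x_i(s)),\qquad r(v)=\sum_s\nu(s)\prod_i\varphi(v_i-x_i(s)).$$

The contribution of $(w,a)$ to $J^*$ is $\mathbb E\log p(V)$.

For a lower bound, apply Lem. 3 with the scalars $\psi(s)=\nu(s)$. By (13), $\mathbb E\log(G/p)\le\log\mathbb E\int G\,dv\le O(n)$. By (14) and (12), $\mathbb E\log(u(S)^2/G)\le O(n)$. Thus
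$$\mathbb E\log p\ge2\,\mathbb E\log u(S)-O(n).$$

For an upper bound, note that $\mathbb E[1/u(S)\mid V,\Xi]=r/p$. Two applications of Jensen's inequality give

$$\mathbb E\log p-2\,\mathbb E\log u(S)\le\mathbb E\log\frac{r^2}p\le\log\mathbb E\int r^2dv\le O(n).$$

The last step uses $\varphi_2\lesssim\kappa_2$, (15) and $\langle\nu,\mathsf K_a\nu\rangle=1$.

Now use (4) and average over $(w,a)$. This gives $J^*=n\log L-\mathsf T+O(n)$, and (19) proves the main formula.

The statement on the simpler cost follows from (11), since $\alpha^2\le\|A_i\|^2$ and $\mathbb E\|A_i\|^2=d$. For $n=1$, Lem. 2 gives $J^*=J^\circ+O(1)$, where its first inequality is applied for each value of the seed.

• **State decoding.** We have $I(X,S;Y|A)=h(Y|A)-h(Z)$. Since $Y$ and $W$ are independent given $(S,A)$,

$$h(Y|A)=I(Y;W|A)+h(Y|W,A)\le I(S;W|A)+n\log L+O(n).$$

An input distributed as $D$ and independent of $S$ gives $h(Y|A)\ge h(W|A)=I(S;W|A)+n\log L$. Hence

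$$R^{\rm SD}=\frac12\log P-\frac1nH(S|W,A)+O(1). \tag{20}$$

Subtracting (20) from the formula of Th. 2 proves Cor. 1. ∎

## Appendix E. Proof of Th. 3

Let $\mathsf T_0$ be the value of (8) with the simpler cost $\log\bar\sigma_i$. By Th. 2 it suffices to evaluate $\mathsf T_0$. Put

$$\eta_k=\frac{c_k}{\sqrt{\gamma_k}},\qquad x_k=\frac{\rho_k}{\eta_k},\qquad\omega_k(y)=\frac1{2\rho_k(1+|y|/\rho_k)^{2}},\qquad\Theta_{\mathcal D}=\int\frac{\prod_{k\notin\mathcal D}\omega_k(y_k)}{1+\|y\|}\,dy .$$

The integral is over the coordinates outside $\mathcal D$, and equals one if there are none. We first show that

$$\frac{\mathsf T_0}n=\min_{\mathcal D}\Big\{\sum_{k\in\mathcal D}\log(1+x_k)-\log\Theta_{\mathcal D}\Big\}+O(d(1+\delta)). \tag{21}$$

• **What $W$ reveals.** If $\rho_k=c_k$, set $\hat S_{ik}=0$. Otherwise $d=1$, and we set $\hat S_{i1}=W_i/(\mu+A_i)$. In both cases,

$$\frac1n\sum_i\mathbb E\log\Big(1+\frac{|S_{ik}-\hat S_{ik}|}{r}\Big)=O(1)\qquad\text{for }r=\rho_k. \tag{22}$$

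In the first case this follows from the power bound. In the second case, $|S_{i1}-\hat S_{i1}|\le\rho_1\sqrt{1+\mu^2}/|\mu+A_i|$. Regularity gives $\Pr[|\mu+A_i|\le\epsilon\sqrt{1+\mu^2}]\le8\beta\epsilon$ for $\epsilon\le1/2$, and (22) follows.

More generally, suppose that an estimate computed from a variable $\Omega$ satisfies (22) for some $r>0$. Then (9) gives

$$\begin{aligned}H(S^{(k)}|\Omega)&\le n\delta+\sum_i\Big[h\Big(\frac{S_{ik}-\hat S_{ik}}{\eta_k}+\tilde Z_i\Big)-h(\tilde Z_i)\Big]\\&\le n\log\Big(1+\frac r{\eta_k}\Big)+O(n(1+\delta)).\end{aligned}$$

Here we used $h(X)\le\log 2t+2\mathbb E\log(1+|X|/t)$ with $t=1+r/\eta_k$. We call this the *resolution bound*. In particular, it gives $H(S^{(k)}|W,A)\le n\log(1+x_k)+O(n(1+\delta))$.

In the other direction, the Gaussian maximum-entropy bound on $h(W)$ gives
$$I(S;W|A)\le n\sum_k\log(c_k/\rho_k)+O(nd)$$
in both cases of the theorem. Independence and (9) then give $H(S|W,A)\ge n\sum_k\log x_k-O(nd(1+\delta))$. If $d>1$, then all $x_k\ge1$. If $d=1$, we also use the non-negativity of entropy. In either case,

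$$\frac1nH(S|W,A)=\sum_k\log(1+x_k)+O(d(1+\delta)). \tag{23}$$

• **Lower bound in (21).** Take any admissible $S'$ and let $\Delta=S-S'$. Both $S$ and $S'$ satisfy (22) with the same estimate, so
$$\sum_{i,k}\mathbb E\log(1+|\Delta_{ik}|/\rho_k)=O(nd).$$

Let $Q_{ik}$ be $\Delta_{ik}/\eta_k$ rounded toward zero. The resolution bound with $\Omega=(S',Q)$ and $r=\eta_k$ gives
$$H(S|S')\le\sum_iH(Q_i)+O(nd(1+\delta)).$$

On $\mathbb Z^d$, define the weight
$$w(j)=\big(1+\|(\eta_kj_k)_k\|\big)^{-1}\prod_k(1+|j_k|/x_k)^{-2},$$
and let $\Sigma=\sum_jw(j)$. Group the vectors $j$ by their set $\mathcal D$ of zero coordinates. The weight decreases in each $|j_k|$, so each group is bounded by an integral:

$$\Sigma\le\sum_{\mathcal D}\Theta_{\mathcal D}\prod_{k\notin\mathcal D}2x_k\le4^d\max_{\mathcal D}\ \Theta_{\mathcal D}\prod_{k\notin\mathcal D}(1+x_k).$$

Since $\rho_k\le L$, we have $1+\|\Delta_i\|\le\bar\sigma_i\prod_k(1+|\Delta_{ik}|/\rho_k)$. Gibbs' inequality then gives

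$$H(Q_i)\le\log\Sigma-\mathbb E\log w(Q_i)\le\log\Sigma+\mathbb E\log\bar\sigma_i+3\sum_k\mathbb E\log\Big(1+\frac{|\Delta_{ik}|}{\rho_k}\Big).$$

Combining these bounds with (23) and $I(S;S'|W,A)\ge H(S|W,A)-H(S|S')$ proves the lower bound.

• **Upper bound in (21).** Fix $\mathcal D$, and let $S'$ agree with $S$ on the interferers in $\mathcal D$. Then
$$I(S;S'|W,A)=H(S^{(\mathcal D)}|W,A)+I(S;S'|S^{(\mathcal D)},W,A).$$
By the resolution bound, the first term is at most $n\sum_{k\in\mathcal D}\log(1+x_k)+O(nd(1+\delta))$.

Given $(S^{(\mathcal D)},W,A)$, couple the remaining coordinates by Lem. 1 with the kernel $\tilde K=\prod_i(1+\|\Delta_i\|)^{-1}$. The second term plus the cost is then at most $-2\mathbb E\log u(S)$.

The kernel $\tilde K$ is positive semidefinite, since each factor is a mixture of the kernels $e^{-t\|\Delta_i\|}$. For any probability measure $\omega$, the Jensen and Cauchy–Schwarz inequalities give, conditionally,

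$$\mathbb E\log\frac{(\tilde K\omega)(S)}{u(S)}\le\log\langle\nu,\tilde K\omega\rangle\le\frac12\log\langle\omega,\tilde K\omega\rangle .$$

Choose $\omega$ with density $\prod_i\prod_{k\notin\mathcal D}\omega_k(y_{ik}-\hat S_{ik})$. The kernel and the $\omega_k$ are symmetric and unimodal in each coordinate, so $\tilde K\omega$ is largest at $\hat S$. Hence $\langle\omega,\tilde K\omega\rangle\le\Theta_{\mathcal D}^n$. Also $\omega_k(y+z)\ge\omega_k(y)(1+|z|/\rho_k)^{-2}$, so

$$(\tilde K\omega)(S)\ge\Theta_{\mathcal D}^n\prod_i\prod_{k\notin\mathcal D}\Big(1+\frac{|S_{ik}-\hat S_{ik}|}{\rho_k}\Big)^{-2}.$$

With (22), this gives $-2\mathbb E\log u(S)\le-n\log\Theta_{\mathcal D}+O(nd)$, which completes (21).

• **Evaluation of $\Theta_{\mathcal D}$.** Assume $\rho'>0$, and let $\theta=\frac1{\rho'}\log\big(1+\frac{\rho'}{1+\rho''}\big)$. Let $y',y''$ be the coordinates that correspond to $\rho',\rho''$, with $y''=0$ if $\rho''=0$.

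On the box $|y_k|\le\rho_k$ we have $1+\|y\|\le d(1+\rho''+|y'|)$. Restricting the integral to this box gives $\Theta_{\mathcal D}\ge e^{-O(d)}\theta$.

If $\rho'\le1$, then $\Theta_{\mathcal D}\le1\lesssim\theta$. If $\rho'>1$, use $\|y\|\ge(|y'|+|y''|)/\sqrt2$ and integrate over $y'$:

$$\Theta_{\mathcal D}\lesssim\frac1{\rho'}\,\mathbb E\log\Big(1+\frac{\rho'}{1+|y''|}\Big)\le\theta+\frac1{\rho'}\lesssim\theta .$$

The middle step uses $\mathbb E\log^+(\rho''/|y''|)\le1$ when $\rho''>0$. The last step uses $\rho'/(1+\rho'')\ge1/2$.

Thus $\log\Theta_{\mathcal D}=\log\theta+O(d)$. Substituting this in (21) proves the theorem. ∎
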